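# Optimal Support Identification in Channel Aware Sparse Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel aware sparse transmission (CAST) addresses a user by activating $k$ of $N$ subcarriers, and the receiver identifies them from the first $m$ samples of the OFDM symbol. Kim, Ji and Shim gave a lower bound on the success probability of a greedy decoder. In this paper, we determine the best success probability of any decoder in two limits. For large $m$, we obtain a formula with vanishing error, uniformly in the signal-to-noise ratio (SNR) and for sparsity up to any fixed fraction of $m$ below one. A decoder using one FFT attains it. The resulting SNR threshold is sharp, and for $k=m^\theta$ it is smaller by a factor of order $m/\log N$ than the SNR required by the earlier bound. For fixed dimensions, we find the optimal diversity order for every $k<m$, with the exact constant when $2\le k\le m/2$. We also show that the original decoder has an error floor.

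**Index Terms:** Low latency communications, compressed sensing, support recovery, diversity order.

## I. Introduction

Latency-critical services in time division duplexing systems need a grant signal that a device can read quickly. Kim, Ji and Shim [1] proposed CAST for this purpose. The base station activates a few strong subcarriers whose truncated waveforms are orthogonal, and their positions serve as the user ID. The device can then start decoding before the whole symbol has arrived.

Several lines of work bear on the reliability of this scheme. Theorem 1 of [1] gives a lower bound on the success probability, without a converse. The later overview [2] evaluates the scheme numerically, and [3] analyzes a related code with random spreading. For an orthogonal dictionary, sharp support recovery thresholds are given in [4]. Energy detection and channel-dependent subcarrier selection have been studied for index modulation [5], [6]. Frequency offset estimation from *known* null subcarriers is treated in [7], [8]. Stability bounds for super-resolution under separation or clustering assumptions appear in [9], [10].

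These results do not determine the performance of CAST. Its dictionary is a union of $N/m$ strongly correlated orthonormal bases, and both the basis and the active positions are unknown. We know of no earlier converse for this problem, and of no sharpening of [1, Theorem 1].

Our contributions are the following.

- We give a least-squares decoder of complexity $O(N\log N)$, with upper and lower bounds valid at every size and SNR. It removes the error floor of the greedy decoder.
- We determine the optimal success probability for large $m$ and prove that this decoder attains it (Theorem 1).
- We determine the optimal error decay at high SNR for fixed dimensions (Theorem 2).

Section II reviews CAST. Section III presents the decoder and its analysis. Section IV draws consequences for SNR and latency, and Section V concludes. The longer proofs are in the appendices.

Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $t_+=\max(t,0)$. The set $\operatorname{top}(w)$ indexes the $k$ entries of $w$ with the largest moduli. We write "whp" for probability tending to one, and $O_P,o_P$ for orders in probability. The positive constants $c,C$ may change from line to line.

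## II. Support Identification in CAST

### A. System Description and Encoding

As in the analysis of [1], let $N=Lm$ with $L$ an integer, and let the channel coefficients $h_\omega$, $\omega\in\mathbb Z_N$, be i.i.d. $\mathcal{CN}(0,1)$. Assume $1\le k<m$ and put $r=m-k$. Up to a phase, the normalized column of subcarrier $\omega$ is
$$a_\omega=m^{-1/2}\big(e^{2\pi\mathrm i\omega t/N}\big)_t,\qquad t=-\tfrac{m-1}2,\ldots,\tfrac{m-1}2 .$$
Any $m$ columns are linearly independent, by the Vandermonde determinant.

We call $\Gamma_\ell=\{\omega:\omega\equiv\ell \bmod L\}$ a *comb*. Its columns form an orthonormal basis. A $k$-subset of a comb is called *admissible*.

The encoder takes the comb containing the strongest subcarrier. The support $\Omega$ consists of the $k$ strongest subcarriers of that comb, which we call *tones*. The device observes
$$y=\sqrt\gamma\sum_{\omega\in\Omega}h_\omega s_\omega a_\omega+v,\qquad v\sim\mathcal{CN}(0,I_m).\tag{1}$$
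The symbols $s_\omega$ have modulus one. The symbols, channel and noise are independent. Thus $\gamma$ is the SNR per tone, accumulated over $m$ samples.

For admissible $T$, the vector $u=(h_\omega s_\omega)_{\omega\in T}$ has, on the event $\Omega=T$, the density
$$\pi^{-k}e^{-\|u\|^2}\big(1-e^{-\max|u_\omega|^2}\big)^{N-m}\big(1-e^{-\min|u_\omega|^2}\big)^{r}.\tag{2}$$
Let $g_1>\cdots>g_m$ be the values of $|h_\omega|^2$ in the selected comb. Given these gains, the comb and their positions in it are uniform, and the phases are independent and uniform.

As in [1], a decoder forms $\hat\Omega$ from $y$ without channel knowledge. It succeeds if $\hat\Omega$ is *$\tau$-close* to $\Omega$, meaning that the two sets can be matched at cyclic distances less than $\tau$. We allow every integer $\tau\ge1$ with $2\tau-1\le L$. This includes exact identification, $\tau=1$, and the choice $\tau=L/2$ analyzed in [1]. Let $P_{\rm opt}$ be the largest success probability of any decoder.

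### B. Error Floor of Greedy Decoding

The decoder of [1] first selects the index maximizing $|a_\omega^*y|$. This step can fail without noise.

**Proposition 1.** *Let $k\ge2$, let $L$ be even, and let $\tau\le L/2$. The failure probability of the first greedy iteration stays bounded away from zero as $\gamma\to\infty$.*

*Proof.* We have
$$a_\omega^*(a_0+a_L)=\frac2m\sum_t\cos\frac{\pi t}m\;e^{-2\pi\mathrm it(\omega-L/2)/N}.$$
All the cosines are positive, so the modulus has its unique maximum at $\omega=L/2$. This index is at distance $L/2\ge\tau$ from $\Gamma_0$. It remains the maximizer whenever $y/\sqrt\gamma$ lies in a small neighborhood of $a_0+a_L$. By (2), the limiting probability of that event is positive. ∎

The bound of [1, Theorem 1] contains a quantity $\rho$ that depends on the decoded index, and it tends to one at high SNR for each $\rho\ne1$. Its derivation squares $1-\rho$ and so requires $\rho\le1$. On the event above, $\rho>4/\pi$. The bound therefore cannot serve as an unconditional guarantee.

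## III. Comb-Search Decoding

### A. Decoding Process

We compare whole combs before committing to any index.

> **Algorithm 1: Comb search**
>
> 1. Compute all $|a_\omega^*y|^2$ by one zero-padded $N$-point FFT.
> 2. In each comb, keep the $k$ largest values.
> 3. Output the retained set with the largest sum.

This is least squares over all admissible supports, and it does not use $\gamma$. It applies the null-subcarrier criterion of [7] while also optimizing over the null set. Denote its success probability by $P_{\rm cs}$.

### B. Performance Analysis

Let $\mathcal G$ be the event that the tones have the $k$ largest correlations in the true comb. The other $r$ squared correlations in that comb are independent unit exponentials. Hence
$$P_0:=\mathrm P(\mathcal G)=\mathrm E\int_0^\infty re^{-t}(1-e^{-t})^{r-1}\prod_{i=1}^kQ_1\big(\sqrt{2\gamma g_i},\sqrt{2t}\big)\,dt,\tag{3}$$
where $Q_1$ is the Marcum function and the law of the gains is given by (2).

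Let $V_T=\operatorname{span}\{a_\omega:\omega\in T\}$, and define
$$\Delta=(4/3)^k\,\mathrm E\sum_T\exp\!\big(-\tfrac14\operatorname{dist}^2(y-v,V_T)\big),\tag{4}$$
where $T$ runs over the admissible sets outside the true comb.

**Proposition 2.** *For all $N,m,k,\gamma,\tau$ as in Section II,*
$$P_0-\Delta\le P_{\rm cs}\le P_{\rm opt}\le P_0.\tag{5}$$

*Proof.* See Appendix A. ∎

The term $\Delta$ is a union bound suited to high SNR. To cover every SNR, fix $\epsilon\in(0,1)$ and let $m\to\infty$ with
$$2\le k\le(1-\epsilon)m,\qquad N\le m^{1/\epsilon}.\tag{6}$$
The parameters $\gamma$ and $\tau$ may vary arbitrarily with $m$. Define
$$\gamma^\star=\frac{(\sqrt{\log m}+\sqrt{\log k})^2}{\log(m/k)},\qquad \delta_\tau=\frac{(2\tau-1)m}{N},$$
$$J=\frac{\pi^2\gamma}{3}\Big(1-\frac km\Big)\Big(k+k\log\frac mk+\log\frac Nm\Big).\tag{7}$$

We first locate the transition of $P_0$. The numerator of $\gamma^\star$ is the complex analogue of the known threshold for an orthogonal dictionary [4]. The denominator is the gain from channel-aware selection.

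**Proposition 3.** *Assume (6) and fix $\eta\in(0,1)$. Then $P_0\to1$ if $\gamma\ge(1+\eta)\gamma^\star$, and $P_0\to0$ if $\gamma\le(1-\eta)\gamma^\star$.*

*Proof.* See Appendix B. ∎

The next two propositions determine the cost of not knowing the comb.

**Proposition 4.** *Under (6), $P_{\rm cs}\ge P_0\operatorname{erf}(\delta_\tau\sqrt J/2)-o(1)$.*

*Proof.* See Appendix C. ∎

**Proposition 5.** *Under (6), $P_{\rm opt}\le P_0\operatorname{erf}(\delta_\tau\sqrt J/2)+o(1)$.*

*Proof.* See Appendix D. ∎

Together they give our main result.

**Theorem 1.** *As $m\to\infty$, uniformly over $N,k$ satisfying (6), over $\gamma>0$, and over all allowed $\tau$, both $P_{\rm opt}$ and $P_{\rm cs}$ equal*
$$P_0\cdot\operatorname{erf}\!\left(\frac{(2\tau-1)m}{2N}\sqrt J\right)+o(1).\tag{8}$$
*In particular, fix $\eta\in(0,1)$. If $\gamma\le(1-\eta)\gamma^\star$, every decoder fails whp. If $\gamma\ge(1+\eta)\gamma^\star$, success whp is possible if and only if $\delta_\tau^2J\to\infty$, and comb search then achieves it.*

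*Proof.* Combine Propositions 3–5 with $P_{\rm cs}\le P_{\rm opt}$. The propositions hold along every parameter sequence, which gives uniformity. ∎

Formula (8) has an additive error. The next theorem describes very small failure probabilities.

**Theorem 2.** *Fix $N,m,k$ with $L\ge2$, let $\tau=1$, and let $\gamma\to\infty$. For both $P=P_{\rm opt}$ and $P=P_{\rm cs}$,*
$$1-P=\begin{cases}\Theta(\gamma^{-N}),&k=1,\\ (K+o(1))\,\gamma^{-(m-k+1)},&2\le k\le m/2,\\ \Theta(\gamma^{-(m-k)}),&m/2<k<m,\end{cases}$$
*where*
$$K=\frac{N\,(m-1)!}{(N-r-1)\,(k-2)!}\sum_{j=1}^r(-1)^{j-1}\binom rj\frac{(j+1)^r}{j^{\,r+1}}.\tag{9}$$
*The first two cases hold for every allowed $\tau$.*

*Proof.* See Appendix E. ∎

## IV. Consequences for SNR and Latency

The comparisons in this section follow from the theorems and involve no simulation.

*Required SNR.* For $k=m^{\theta+o(1)}$ with $0\le\theta<1$,
$$\gamma^\star\to\frac{1+\sqrt\theta}{1-\sqrt\theta}.$$
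With the tolerance $\tau=L/2$ of [1], any constant SNR per tone above this value suffices. By comparison, the integral factor in [1, Theorem 1] is the probability of $\|v\|^2\le\gamma(1-\rho)^2g_1/4$. Even for $\rho=0$, it can tend to one only if $\gamma\ge(4-o(1))m/\log N$.

*Required samples.* Fix the SNR per sample, so that $\gamma=\mathsf{snr}\cdot m/k$, and assume (6). As $k\to\infty$, the first factor in (8) passes from zero to one at
$$m=(1+o(1))\frac{4k\log k}{\mathsf{snr}\,\log\log k}.$$
For $\tau=L/2$ this is the complete requirement. It is of smaller order than the rule $m\approx4k\log N$ used in [1].

For exact identification, one also needs $m^3\log(m/k)/N^2\to\infty$. This reflects the classical $m^{-3/2}$ accuracy of frequency estimation [11].

*Diversity.* For $N=1024$, $m=128$ and $k=8$, comb search has the optimal diversity order $121$. The greedy decoder has diversity order zero.

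## V. Conclusion

We determined the optimal success probability of CAST for large systems and its optimal error decay at high SNR. One FFT-based decoder attains both. The results assume i.i.d. Rayleigh fading and $m\mid N$, and we have not given a rate for the $o(1)$ term in (8). Correlated fading and the large-system regime $k/m\to1$ remain open.

## Appendix A: Proof of Proposition 2

*Upper bound.* Condition on the comb $\Gamma_\ell$ and the gains. After averaging over phases and positions, the likelihood of $T\subset\Gamma_\ell$ is proportional to
$$\sum_\varphi\prod_{i=1}^kI_0\big(2\sqrt{\gamma g_i}\,|a_{\varphi(i)}^*y|\big).$$
Here $\varphi$ runs over the bijections from $\{1,\ldots,k\}$ to $T$, and $I_0$ is the modified Bessel function. Since $I_0$ is increasing, the $k$ largest correlations maximize the likelihood, whatever the gains. Therefore
$$p_\ell(y):=\max_{T\subset\Gamma_\ell}p(y,\Omega=T\mid\Omega\subset\Gamma_\ell)$$
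is the conditional density of $y$ on the event $\mathcal G$, and $\int p_\ell=P_0$.

Since $2\tau-1\le L$, an output is $\tau$-close to at most one support in each comb. The combs for which this happens lie among $2\tau-1$ consecutive residues. Hence
$$P_{\rm opt}\le\frac1L\int\max_{\ell\in\mathbb Z_L}\sum_{i=0}^{2\tau-2}p_{\ell+i}(y)\,dy\le P_0.\tag{10}$$

*Lower bound.* We use the principal-angle Chernoff argument of noncoherent detection, as in [12]. Condition on $u=y-v\in V_\Omega$. Let $M=(\Pi_T-\Pi_\Omega)/2$, where $\Pi_T$ projects onto $V_T$. Then
$$\mathrm P(y^*My\ge0)\le\mathrm Ee^{y^*My}=\det(I-M)^{-1}\exp\big(u^*M(I-M)^{-1}u\big).$$
The matrix $M$ acts on at most $k$ orthogonal planes, one for each nonzero principal angle. On a plane whose angle has sine $s$, its eigenvalues are $\pm s/2$. The component $u'$ of $u$ in this plane satisfies $u'^*Mu'=-s^2\|u'\|^2/2$. The plane therefore contributes the factor
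$$\frac1{1-s^2/4}\exp\Big(-\frac{s^2\|u'\|^2}{4-s^2}\Big)\le\frac43e^{-s^2\|u'\|^2/4}.$$
The terms $s^2\|u'\|^2$ sum to $\operatorname{dist}^2(u,V_T)$. On $\mathcal G$, an error requires $y^*My\ge0$ for some $T$ in another comb. A union bound finishes the proof. ∎

## Appendix B: Proof of Proposition 3

In Appendices B–D we assume (6), and constants may depend on $\epsilon$.

Shifting all subcarriers acts unitarily on $y$, so we may take the true comb to be $\Gamma_0$. Label its positions $0,\ldots,m-1$ and regard $\Omega$ as a set of such positions. In this basis the observation is $w=x+z$, where $x$ is supported on $\Omega$ and $z\sim\mathcal{CN}(0,I_m)$. Put
$$\sigma=\sqrt{\log m},\qquad\mu=\log(m/k),\qquad b=\sqrt{\gamma\mu},\qquad b_i=\sqrt{\gamma g_i}.$$
Note that $\mu\ge c$ and $k\mu\ge c\log N$. The variable $Z=\max_{n\notin\Omega}|z_n|$ satisfies $Z^2=\sigma^2+O_P(1)$.

**Lemma 1.**

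1. *$g_1=\log N+O_P(1)$, and $g_i=\log(m/i)+O_P(i^{-1/2})$ for every sequence $2\le i\le m$.*
2. *$\|x\|^2=(1+o_P(1))\gamma(k+k\mu+\log L)$. This quantity and $J$ have order $kb^2$.*
3. *If $k\ge\log^2m$, then $\sum_{i\le k}b_i^4=O_P(kb^4)$ and $\sum_{i\le k}(b_i-b)^2=O_P(kb^2/\mu^2)$.*

*Proof.* The gain $g_1$ is the maximum of $N$ unit exponentials. For $i\ge2$,
$$e^{-g_i}=e^{-g_1}+(1-e^{-g_1})U_{(i-1)},$$
where $U_{(i-1)}$ is the $(i-1)$th smallest of $m-1$ independent uniforms. Its beta law gives $\log(mU_{(i-1)}/i)=O_P(i^{-1/2})$, which proves part 1.

Part 2 follows at once for bounded $k$. Given $g_1$ and $g_{k+1}$, the unordered differences $g_i-g_{k+1}$, $2\le i\le k$, are independent unit exponentials conditioned to lie below $g_1-g_{k+1}$. If $k\to\infty$, this cutoff diverges, and part 2 follows from the law of large numbers.

The same description gives $\sum_{i\le k}(g_i-\mu)^2=O_P(k+\log^2m)$, which implies part 3. ∎

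In particular, $b_k=(1+o_P(1))b$.

**Lemma 2.** *We have $P_0\to0$ if $\limsup b/\sigma<1$. The same holds if $k\to\infty$ and $b\le\sigma+(1-\eta)\sqrt{\log k}$ for a fixed $\eta\in(0,1)$.*

*Proof.* In the first case, the weakest tone is observed with modulus at most $b_k+O_P(1)$, which is below $Z$ whp.

In the second case, fix a small $\eta'>0$. By Lemma 1, whp at least $\eta'k$ tones have amplitude at most $b(1+\eta'/\mu)$. Considering $k\le\sqrt m$ and $k>\sqrt m$ separately gives $b/\mu\le C\sqrt{\log k}$. For small $\eta'$, these amplitudes are thus at most $\sigma+(1-\eta/2)\sqrt{\log k}$.

For such a tone $j$, the set $\{z_j:|x_j+z_j|\le\sigma-1\}$ contains a unit disc lying within distance $(1-\eta/2)\sqrt{\log k}+3$ of the origin. Its probability is at least
$$\exp\!\big(-((1-\eta/2)\sqrt{\log k}+3)^2\big)\gg1/k.$$
By independence, whp some tone has $|w_j|\le\sigma-1<Z$. ∎

Lemma 2 gives the second assertion of Proposition 3, after passing to subsequences on which $k$ is bounded or diverges. The first assertion follows from
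$$\min_{j\in\Omega}|w_j|\ge b_k-\sqrt{\log k}-O_P(1)$$
and $Z=\sigma+o_P(1)$. ∎

## Appendix C: Proof of Proposition 4

It suffices to prove Propositions 4 and 5 along subsequences with the following properties:

- $P_0$ converges, $k/m\to\kappa\in[0,1)$, and $\delta_\tau\sqrt J\to a\in[0,\infty]$.
- Each of the inequalities $\log k\le\sqrt\sigma$ and $b\ge3\sigma$ holds always or never.

If $P_0\to0$, both propositions follow from (5). We therefore assume $\lim P_0>0$. Lemma 2 then gives
$$b\ge(1-o(1))\sigma,\qquad\text{and}\qquad b\ge\sigma+\tfrac12\sqrt{\log k}\ \text{ eventually if }k\to\infty.\tag{11}$$
In particular, $J/k\to\infty$.

### 1) Shifted combs

Let $d(t)=\sin(\pi t)/(m\sin(\pi t/m))$. The correlations with a comb shifted by $L\delta$ subcarriers are
$$w(\delta)=U_\delta w,\qquad(U_\delta)_{nj}=d(n-j+\delta).$$
Define $x(\delta)$ and $z(\delta)$ in the same way. Throughout, $|\delta|\le1/2$.

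We have $U_\delta=e^{\delta D}$, where $D_{nj}=d'(n-j)$. The matrix $D$ is real and skew-symmetric, with eigenvalues $2\pi\mathrm it/m$ for the sample times $t$. Thus $\|D\|\le\pi$, and every column has squared norm $\frac{\pi^2}3(1-m^{-2})$.

Write $|n|$ for cyclic distance modulo $m$. The formula for $d$ gives
$$|d^{(p)}(n+\delta)|\le\frac C{1+|n|}\ \ (p\le2),\qquad|d(n+\delta)|\le d(\delta),\qquad c\delta^2\le1-d(\delta)\le C\delta^2.\tag{12}$$
To bound suprema over $\delta$, we use
$$\sup_\delta|F(\delta)|\le|F(0)|+\int_{-1/2}^{1/2}|F'(\delta)|\,d\delta.\tag{13}$$

Let $\Pi$ project onto the coordinates in $\Omega$, and let $\Pi^\perp=I-\Pi$. Set
$$f(\delta)=\|\Pi w(\delta)\|^2,\qquad S(\delta)=\max_{|T|=k}\sum_{n\in T}|w_n(\delta)|^2.$$
Comb search maximizes $S$ over the grid $L^{-1}\mathbb Z$. For every $\lambda\ge0$,
$$S(\delta)\le k\lambda^2+\sum_n(|w_n(\delta)|^2-\lambda^2)_+.\tag{14}$$
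Equivalently,
$$S(\delta)-f(\delta)\le\sum_{n\notin\Omega}(|w_n(\delta)|^2-\lambda^2)_++\sum_{j\in\Omega}(\lambda^2-|w_j(\delta)|^2)_+.\tag{15}$$

**Lemma 3.** *Let $\zeta_n=\sup_\delta|z_n(\delta)|$ and $\zeta_n'=\sup_\delta|z_n'(\delta)|$. Then*
$$\mathrm P(\zeta_n>t)+\mathrm P(\zeta_n'>2t)\le C(1+t)e^{-t^2}.$$
*In particular, whp $\max_n\zeta_n\le\sigma+\sigma^{-1/2}$ and $\max_n\zeta_n'\le3\sigma$.*

*Proof.* This is a form of Rice's level-crossing bound. Assume $t\ge1$. Applying (13) to $\min\{1,(|z_n(\delta)|^2-t^2+1)_+\}$ gives
$$\mathbf 1\{\zeta_n>t\}\le\mathbf 1\{|z_n|^2>t^2-1\}+2t\int\mathbf 1\{|z_n(\delta)|^2>t^2-1\}\,|z_n'(\delta)|\,d\delta.$$
Since $D_{nn}=0$, the variables $z_n(\delta)$ and $z_n'(\delta)$ are independent. Taking expectations proves the bound for $\zeta_n$. The same argument applies to $z_n'$ after normalization, because its variance lies in $[2,4]$ and $(D^3)_{nn}=0$. ∎

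### 2) Local expansion

Put $q=\Pi^\perp Dx$ and $\xi=\operatorname{Re}(q^*z)/\|q\|$. Then $\xi\sim\mathcal N(0,1/2)$.

**Lemma 4.**

1. *$\|q\|^2=(1+o_P(1))J$.*
2. *$\mathrm E[F(\xi)\mathbf 1_{\mathcal G}]=P_0\,\mathrm EF(\xi)+o(1)$ for every bounded, almost everywhere continuous $F$.*
3. *Whp, uniformly in $\delta$,*
$$f(0)-f(\delta)=J\delta^2+2\sqrt J\,\xi\delta+O(J|\delta|^3)+o_P\big(J\delta^2+\sqrt J|\delta|\big).\tag{16}$$

*Proof of part 1.* Condition on the gains. Over phases and positions, $\|Dx\|^2$ has mean $\frac{\pi^2}3(1-m^{-2})\|x\|^2$ and variance at most $\pi^4\|x\|^4/(m-1)$. The mean of $\|\Pi Dx\|^2$ is $(k-1)/(m-1)$ times this mean. Since $\|q\|^2=\|Dx\|^2-\|\Pi Dx\|^2$, Lemma 1 settles the case $\kappa=0$.

If $\kappa>0$, we also need concentration of $\|\Pi Dx\|^2$. Its variance over phases is at most $\pi^4b_1^2\|x\|^2=o_P(J^2)$. Its mean over phases is
$$\sum_{s=1}^{m-1}d'(s)^2A_s,\qquad A_s=\sum_{j\in\Omega}|x_j|^2\mathbf 1\{j+s\in\Omega\}.$$
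The positions are sampled without replacement, so the indicators attached to two different tones have covariance $O(1/m)$, uniformly in $s$. Thus
$$\operatorname{Var}A_s\le b_1^2\|x\|^2+C\|x\|^4/m=o_P(J^2),$$
which proves part 1. With unit weights, the same calculation gives
$$|\Omega\cup(\Omega+1)|=(2-\kappa+o_P(1))k\qquad(\kappa>0).\tag{17}$$

*Proof of part 2.* Let $e=q/\|q\|$ and $A=\{n:|e_n|^2>m^{-1/2}\}$. Then $A\cap\Omega=\emptyset$ and $|A|\le\sqrt m$. Ignoring the positions in $A$ changes $\mathcal G$ on an event of probability at most $\sqrt m/r$.

The modified event is determined by $x$, $\Pi z$ and $(|z_n|)_{n\notin A}$. Given these variables, $\xi$ is a Gaussian variable plus a sum of independent terms with uniform phases. Moreover,
$$\max_{n\notin A}|e_nz_n|=o_P(1),\qquad\sum_{n\notin A}|e_n|^2(|z_n|^2-1)=o_P(1).$$
By Lindeberg's theorem, the conditional law of $\xi$ converges in probability to $\mathcal N(0,1/2)$.

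*Proof of part 3.* Since $U_\delta$ is unitary,
$$f(0)-f(\delta)=\|\Pi^\perp U_\delta x\|^2+2\operatorname{Re}\big(z^*U_{-\delta}\Pi^\perp U_\delta x\big)+\big(\|\Pi z\|^2-\|\Pi U_\delta z\|^2\big).$$
The first term is $\delta^2\|q\|^2+O(|\delta|^3\|x\|^2)$.

The vector $U_{-\delta}\Pi^\perp U_\delta x$ vanishes at zero and has derivative $q$ there. Its second and third derivatives have norm $O(\|x\|)$. By (13), the second term is $2\delta\|q\|\xi+O_P(\sqrt J\delta^2)$.

The first two derivatives of the last term are quadratic forms in $z$ with trace zero and Frobenius norm $O(\sqrt k)$. By (13), that term is $O_P(\sqrt k|\delta|)=o_P(\sqrt J|\delta|)$. ∎

### 3) Excluding distant combs

**Lemma 5.** *There is a deterministic sequence $\delta_1\to0$ with $\delta_1\sqrt J\to\infty$ such that, outside an event of probability $o(1)$, $\mathcal G$ implies:*

(a) *$\operatorname{top}(w(\delta))=\Omega$ for all $|\delta|\le\delta_1$;*

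(b) *$S(\delta)<f(0)$ for all $\delta_1\le|\delta|\le1/2$.*

*Proof.* **Case I: $\log k\le\sqrt\sigma$.** Take $\delta_1=\sigma^{-7/10}$. Let $B_j$ be the set of positions within distance $\sigma^2$ of tone $j$. By Lemmas 1 and 3 and union bounds, the following hold whp:

- The tones are at least $\sqrt m$ apart.
- Their amplitudes lie between $(1-o(1))b$ and $Cb$.
- $\zeta_n,\zeta_n'\le4\sigma^{1/4}$ for all $n\in\bigcup_jB_j$.

By (12), for $n\in B_j$,
$$x_n(\delta)=x_jd(n-j+\delta)+O(|\delta|bm^{-1/3}).\tag{18}$$
Outside these sets, $|x_n(\delta)|\le Cb/\sigma^2$.

Put $\lambda=b/2$ if $b\ge3\sigma$, and $\lambda=\sigma+2\sigma^{-1/2}$ otherwise. Then $\lambda\ge b/3$, and whp $|w_n(\delta)|<\lambda$ for all $\delta$ and all $n\notin\bigcup_jB_j$.

We claim that, whp, $\mathcal G$ implies
$$\min_{j\in\Omega}|w_j|>\lambda+b\sigma^{-4/3}.\tag{19}$$
This is immediate if $b\ge3\sigma$. Otherwise, $|w_j|=X_j+O(\sigma^{-1/2})$, where the $X_j$ are independent $\mathcal N(|x_j|,1/2)$ variables given $x$. By Mills' ratio, their distribution functions satisfy $F_j'\le C\sqrt{\log k}\,F_j+1/k$. The density of $\min_jX_j$ is therefore
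$$\sum_jF_j'\prod_{i\ne j}(1-F_i)\le C\sqrt{\log k}+1\le C\sigma^{1/4},$$
which is the independent case of Nazarov's anti-concentration inequality. Since $Z\ge\sigma-\sigma^{-1/2}$ whp, a failure of (19) on $\mathcal G$ places $\min_jX_j$ in a fixed interval of length $O(\sigma^{-1/3})$. This has probability $O(\sigma^{-1/12})$, proving the claim.

By (18) and the bounds on the noise,
$$w_j(\delta)=d(\delta)w_j+O(|\delta|b\sigma^{-3/4})\qquad(j\in\Omega).\tag{20}$$
For the other $n\in B_j$, we have $|w_n(\delta)|\le Cb|\delta|/|n-j|+o(b)$. Hence there are constants $\delta_0>0$ and $R\in\mathbb N$ such that these entries are below $\lambda$ whenever $|\delta|\le\delta_0$ or $|n-j|>R$.

For $|\delta|\le\delta_1$, (20) changes each tone by $O(b\sigma^{-7/5})$. Together with (19), this proves (a).

For $\delta_1\le|\delta|\le\delta_0$, (12) and (20) give $|w_j(\delta)|<|w_j|$. For $|\delta|\ge\delta_0$, we have $|d(R+1+\delta)|\ge c$, and so
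$$\sum_{|n-j|\le R}|w_n(\delta)|^2\le|x_j|^2\big(1-d(R+1+\delta)^2\big)+o(b^2)<|w_j|^2.$$
In both ranges, the entries of $B_j$ that exceed $\lambda$ have total energy below $|w_j|^2$. Since also $|w_j|>\lambda$,
$$\sum_{n\in B_j}(|w_n(\delta)|^2-\lambda^2)_+<|w_j|^2-\lambda^2.$$
Summing over $j$ in (14) proves (b).

**Case II: $\log k>\sqrt\sigma$.** Now every positive power of $k$ dominates every power of $\sigma$. Take $\delta_1=\sigma^{-7}$ and $\beta=\sqrt{\log k}/(8\sigma)\le1/8$. By (11) and Lemmas 1 and 3, whp
$$\max_n\zeta_n\le(1-2\beta)b,\qquad b_k\ge(1-\beta/4)b,\qquad b_1\le C\sigma b.\tag{21}$$
Also $\beta b\ge\sqrt{\log k}/8$ and $k/m\le C\beta^3$. If $\kappa=0$, then $(k/m)^{1/4}+1/\mu=o(\beta)$. The last two facts follow by considering $k\le\sqrt m$ and $k>\sqrt m$ separately.

Fix a small $\eta>0$. We treat three ranges of $\delta$.

*Range 1: $|\delta|\le\delta_1$.* By (12), $|w_n'(\delta)|\le Cb_1\log m+3\sigma\le C\sigma^3b$. Each entry therefore moves by $O(b\sigma^{-4})$.

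Let $Y=\min_{j\in\Omega}|w_j|$. If $b\ge3\sigma$, then $Y-Z\ge b/4$ whp. If $b<3\sigma$, note that $Z^2$ is independent of $Y$ and has density at most one. Hence
$$\mathrm P(0<Y-Z\le b\sigma^{-3})\le\mathrm P(Z>2\sigma)+C/\sigma\to0.$$
On $\mathcal G$, the gap thus exceeds twice the movement whp. This proves (a).

*Range 2: $\delta_1^2\le\delta^2\le\eta\beta$.* Define
$$\chi_n=\sup_\delta\Big|\sum_{j\ne n}x_jd'(n-j+\delta)\Big|,$$
so that $|x_n(\delta)-d(\delta)x_n|\le|\delta|\chi_n$. By (12), (13) and independence of the phases, the fourth moment of $\chi_n$ over phases is at most
$$C\Big(\sum_{j\ne n}\frac{|x_j|^2}{|n-j|^2}\Big)^2\le C\sum_{j\ne n}\frac{|x_j|^4}{|n-j|^2}.$$
Averaging over positions and using Lemma 1 gives
$$\sum_n\chi_n^4=O_P(kb^4),\qquad\sum_{n\in\Omega}\chi_n^4=O_P(k^2b^4/m).\tag{22}$$

Apply (15) with $\lambda=(1-\beta)b$. By (21), a nonzero term with $n\notin\Omega$ requires $|\delta|\chi_n\ge\beta b$. If $\zeta_n\le b/2$, it requires $|\delta|\chi_n\ge b/4$. The term is therefore at most
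$$C\delta^4\chi_n^4b^{-2}\big(1+\beta^{-4}\mathbf 1\{\zeta_n>b/2\}\big).$$
The noise is independent of $x$, and $\mathrm P(\zeta_n>b/2)\le m^{-1/5}$ for large $m$. These terms thus sum to $O_P(J\delta^4)$.

By Lemma 3, only $O_P(k^{1-c})$ tones have $\zeta_j>\beta b/4$, and each contributes at most $b^2$. For any other tone, put
$$e_j=|x_j(\delta)-x_j|\le C\delta^2|x_j|+|\delta|\chi_j.$$
Then $|w_j(\delta)|\ge\lambda+\beta b/2-e_j$. Its contribution is at most
$$2be_j\mathbf 1\{e_j\ge\beta b/2\}\le16e_j^4\beta^{-3}b^{-2}.$$
Using (22), we obtain, uniformly in this range,
$$S(\delta)-f(\delta)\le O_P(1)\,J\Big(\delta^4+\frac{\delta^8+\delta^4k/m}{\beta^3}+k^{-c}\Big)\le O_P(1)\,\eta J\delta^2.$$
The $O_P(1)$ factor does not depend on $\eta$. For small $\eta$, (16) gives $f(0)-f(\delta)\ge J\delta^2/2$ whp. The probability that (b) fails in this range therefore has a limit superior that tends to zero with $\eta$.

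*Range 3, when $\kappa=0$: $\delta^2\ge\eta\beta$.* Replace every nonzero modulus in $x$ by $b$, and call the result $\bar x$. Lemma 1 gives $\|x-\bar x\|=o_P(\beta b\sqrt k)$. Let $j(n)$ be a tone nearest to $n$, chosen using positions only, and put
$$\tilde x_n(\delta)=\bar x_{j(n)}\,d(n-j(n)+\delta).$$

Let $R_j$ be the distance from tone $j$ to the nearest other tone. If $j(n)\ne j$, then $|n-j|\ge R_j/2$. Also $\mathrm P(R_j\le t)\le Ctk/m$, so $\mathrm ER_j^{-1}\le C\sqrt{k/m}$. By (12), (13) and independence of the phases,
$$\mathrm E\sup_\delta\|U_\delta\bar x-\tilde x(\delta)\|^2\le Cb^2\,\mathrm E\sum_{j\in\Omega}R_j^{-1}\le Ckb^2\sqrt{k/m}.$$
Consequently, $\sup_\delta\|x(\delta)-\tilde x(\delta)\|=o_P(\beta b\sqrt k)$.

In this range, (12) gives $|\tilde x_n(\delta)|\le\lambda:=(1-c\eta\beta)b$, where $c\eta\le1$. Hence $(|\tilde x_n(\delta)|+\zeta_n-\lambda)_+\le\zeta_n$. By (12) and (21), this positive part vanishes unless one of the following holds:

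- $n$ is within distance $C$ of a tone;
- $n$ is within distance $C/\beta$ of a tone and $\zeta_n>b/2$.

By Lemma 3, the sum of $\zeta_n^2$ over these positions has expectation $O(k)$. Since $\beta b\to\infty$,
$$\sqrt{S(\delta)}\le\lambda\sqrt k+\|x(\delta)-\tilde x(\delta)\|+O_P(\sqrt k)=(1-c\eta\beta+o_P(\beta))\,b\sqrt k.$$
On the other hand, $\sqrt{f(0)}\ge b_k\sqrt k-\|\Pi z\|=(1-o_P(\beta))b\sqrt k$. This proves (b) in this range.

*Range 3, when $\kappa>0$.* Now $\beta\to1/8$, so $|\delta|\ge\delta_0$ for a constant $\delta_0=\delta_0(\eta)>0$. Take $\lambda=\eta'b$ with $\eta'$ small, and set
$$H(\delta)=\sum_n\min(|x_n(\delta)|^2,\lambda^2).$$
For $n\in\Omega\cup(\Omega+1)$, the sum defining $x_n(\delta)$ contains a term of modulus at least $c\delta_0b$ with an independent uniform phase. Thus $|x_n(\delta)|<\lambda$ has probability at most $C\eta'/\delta_0$ over the phases. By (17), for small fixed $\eta'$, the mean of $H(\delta)$ over phases is whp at least $(1+(1-\kappa)/2)k\lambda^2$.

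The gradient of $H(\delta)$ with respect to $x$ has norm at most $2\|x\|$. The Poincaré inequality for independent uniform phases bounds its variance by $4b_1^2\|x\|^2=o_P(k^2b^4)$. Moreover, $H$ is $2\pi\|x\|^2$-Lipschitz in $\delta$. Chebyshev's inequality on a fixed finite net gives $H(\delta)\ge k\lambda^2+c'\|x\|^2$ throughout the range whp, for some constant $c'>0$.

By (14) applied to $x(\delta)$, any $k$ of its entries have energy at most $\|x\|^2+k\lambda^2-H(\delta)$. Since $\|z\|=o_P(\|x\|)$, whp
$$\sqrt{S(\delta)}\le\sqrt{1-c'}\,\|x\|+\|z\|<\|x\|-\|z\|\le\sqrt{f(0)}.$$

Letting $m\to\infty$ and then $\eta\to0$ completes the proof of the lemma. ∎

### 4) Completion of the proof

Work on $\mathcal G$ and on the event of Lemma 5. The selected offset $\hat\delta$ maximizes $f$ over the grid points in $[-\delta_1,\delta_1]$. The output is the true support shifted by $L\hat\delta$ subcarriers, so decoding succeeds if $|\hat\delta|<\delta_\tau/2$.

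Since $f(\hat\delta)\ge f(0)$, (16) gives $\sqrt J\hat\delta=O_P(1)$. This settles the case $a=\infty$.

Suppose $a<\infty$, and write $t=\sqrt J\delta$. Uniformly for bounded $t$,
$$f(0)-f(\delta)=(t+\xi)^2-\xi^2+o_P(1).$$
The grid spacing in $t$ is $s=\sqrt J/L$, which is bounded. Some grid point has $|t+\xi|\le s/2$. If $|\xi|<a/2-2\eta$, then for large $m$ every grid point with $|\delta|\ge\delta_\tau/2$ has $|t+\xi|\ge s/2+\eta$. Whp, no such point is selected. By part 2 of Lemma 4,
$$P_{\rm cs}\ge P_0\,\mathrm P(|\xi|<a/2-2\eta)-o(1).$$
Let $\eta\to0$ and use $\mathrm P(|\xi|<a/2)=\operatorname{erf}(a/2)$. ∎

## Appendix D: Proof of Proposition 5

We keep the reductions of Appendix C. If $a=\infty$, (5) suffices. Assume $a<\infty$ and set $\delta=\delta_\tau$. Then $\delta=O(J^{-1/2})$, and $\delta\le\delta_1$ eventually. The argument follows Le Cam's method of approximating nearby hypotheses by a Gaussian shift [13].

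### 1) Reduction to two combs

Let $t=2\tau-1$ and $F_\ell=p_\ell+\cdots+p_{\ell+t-1}$. On the cycle $\mathbb Z_L$,
$$\max_\ell F_\ell\le\min_\ell F_\ell+\sum_\ell(F_\ell-F_{\ell+1})_+.$$
Since $F_\ell-F_{\ell+1}=p_\ell-p_{\ell+t}$, (10) and shift symmetry give
$$P_{\rm opt}\le\delta+\int(p_{-t}-p_0)_+.$$
In the basis of $\Gamma_0$, the functions $p_0$ and $p_{-t}$ are the densities of $w$ and $w(\delta)$ on $\mathcal G$. Therefore
$$P_{\rm opt}\le\delta+\sup_B\big[\mathrm P(w(\delta)\in B,\mathcal G)-\mathrm P(w\in B,\mathcal G)\big],\tag{23}$$
where $B$ ranges over measurable sets.

### 2) Gaussian approximation

**Lemma 6.** *Let $W=\Pi w$. The total variation distance between the laws of $(\Omega,w(\delta))$ and $(\Omega,\,w+\delta\Pi^\perp DW)$ tends to zero.*

*Proof.* Put $V=e^{\delta\Pi D\Pi}$. Given $x$, the vectors $w(\delta)$ and $VW+\Pi^\perp z+\delta q$ are Gaussian with identity covariance. Their means differ by $O(\delta^2\|x\|)=o_P(1)$.

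Next, condition on $x$ and $W$, and replace $\delta q$ by $\delta\Pi^\perp DVW$. This changes the mean of the coordinates outside $\Omega$ by at most
$$\pi\delta\|x-VW\|\le C\delta^2\|x\|+C\delta\|\Pi z\|=o_P(1).$$
Both replacements cost $o(1)$ in total variation. It remains to show that the laws of $(\Omega,VW)$ and $(\Omega,W)$ are at distance $o(1)$.

Condition on $\Omega$, the position of the strongest tone, $g_1$ and $g_{k+1}$. The entries $W_j$, $j\in\Omega$, are then independent, with smooth rotation-invariant densities $\phi_j$. Let $\psi_j=\nabla\log\phi_j(W_j)$, viewed as a complex number, and let $\mathcal I_j=\mathrm E|\psi_j|^2$ be the Fisher information.

The flow $e^{s\Pi D\Pi}$ preserves Lebesgue measure. Differentiating $\prod_j\phi_j$ along it bounds the conditional total variation distance by
$$\delta\,\mathrm E\Big|\sum_{i\ne j}D_{ij}\operatorname{Re}(\bar\psi_iW_j)\Big|,$$
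where $i,j$ range over $\Omega$. Each $\psi_i$ is $W_i$ times a real function of $|W_i|$. Terms belonging to different unordered pairs are therefore orthogonal, and the squared distance is at most
$$2\delta^2\sum_{i\ne j}D_{ij}^2\,\mathcal I_i\,\mathrm E|W_j|^2.$$
Averaging over positions replaces $D_{ij}^2$ by $O(1/m)$. Also,
$$\sum_j\mathrm E|W_j|^2\le k+\gamma\big(g_1+k(g_{k+1}+1)\big)=O_P(J).$$
It thus suffices to prove $m^{-1}\sum_i\mathcal I_i=o_P(1)$.

Fisher information is convex in the density and does not increase under convolution. The noise has information $4$, so $\mathcal I_i\le4$. This settles the case $\kappa=0$.

If $\kappa>0$, then $\gamma\to\infty$ by (11). For every tone except the strongest, $W_j=\sqrt\gamma\,u+z_j$, where $u$ is $\mathcal{CN}(0,1)$ conditioned on $g_{k+1}<|u|^2<g_1$. Here $g_{k+1}\to\log(1/\kappa)$ and $g_1\to\infty$ in probability.

Fix $\eta>0$. Choose a density $\phi_\eta\propto\vartheta(u)^2e^{-|u|^2}$, where $0\le\vartheta\le1$ is smooth with compact support in $\{|u|^2>\log(1/\kappa)\}$. It has finite Fisher information $C_\eta$. If $\vartheta=1$ on a sufficiently large compact subset, then whp the density of $u$ is at least $(1-\eta)\phi_\eta$. Convexity gives $\mathcal I_j\le C_\eta/\gamma+4\eta$. Since $\eta$ is arbitrary, the lemma follows. ∎

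### 3) Completion of the proof

The second law in Lemma 6 has likelihood ratio
$$\Lambda=\exp\!\big(2\delta\operatorname{Re}(w^*\Pi^\perp DW)-\delta^2\|\Pi^\perp DW\|^2\big)$$
with respect to the law of $(\Omega,w)$. By Lemma 5(a) and Lemma 6, uniformly in $B$,
$$\begin{aligned}\mathrm P(w(\delta)\in B,\mathcal G)&\le\mathrm P\big(w(\delta)\in B,\ \operatorname{top}(w(\delta))=\Omega\big)+o(1)\\&=\mathrm E\big[\Lambda\,\mathbf 1\{w\in B\}\mathbf 1_{\mathcal G}\big]+o(1).\end{aligned}$$
Hence (23) gives $P_{\rm opt}\le\mathrm E[(\Lambda-1)_+\mathbf 1_{\mathcal G}]+o(1)$.

Now $\Pi^\perp DW=q+\Pi^\perp D\Pi z$. The last vector has norm $O_P(\sqrt k)$ and, given $\Omega$, is independent of $\Pi^\perp z$. Since $\delta\sqrt k\to0$, part 1 of Lemma 4 gives
$$\Lambda=(1+o_P(1))\Lambda_0,\qquad\Lambda_0=e^{2a\xi-a^2}.$$
Both variables have mean one, and the law of $\Lambda_0$ is fixed. Thus $\mathrm E|\Lambda-\Lambda_0|=2\mathrm E(\Lambda_0-\Lambda)_+\to0$. Part 2 of Lemma 4, with truncation, yields
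$$P_{\rm opt}\le P_0\,\mathrm E(\Lambda_0-1)_++o(1).$$
The last expectation is the total variation distance between $\mathcal N(0,1/2)$ and $\mathcal N(a,1/2)$, which equals $\operatorname{erf}(a/2)$. ∎

## Appendix E: Proof of Theorem 2

Constants in this appendix may depend on $N,m,k$.

*Errors within the true comb.* Let $z\sim\mathcal{CN}(0,1)$, and let $Z^2$ be an independent maximum of $r$ unit exponentials. Put $F(t)=\mathrm P(|\sqrt t+z|<Z)$. The binary noncoherent error formula and a union bound give $F(t)\le\frac r2e^{-t/2}$.

If $k=1$, then $1-P_0=\mathrm EF(\gamma g_1)=\Theta(\gamma^{-N})$, since $g_1$ has density $Ne^{-g}(1-e^{-g})^{N-1}$.

Let $k\ge2$. By (2), the ordered gains $g_1>\cdots>g_k$ have density
$$\frac{N(m-1)!}{r!}\,e^{-(g_1+\cdots+g_k)}(1-e^{-g_1})^{N-m}(1-e^{-g_k})^r.$$
Integrate out $g_1,\ldots,g_{k-1}$ using the variables $1-e^{-g_i}$. The density of $g_k$ is at most $c_0g^r$, and it is asymptotic to $c_0g^r$ as $g\to0$, where
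$$c_0=\frac{N(m-1)!}{r!\,(k-2)!\,(N-r-1)}.$$
The joint density also gives $\mathrm P(g_{k-1}\le g)=O(g^{r+2})$. The stronger tones therefore contribute $O(\gamma^{-r-2})$ to $1-P_0$. By dominated convergence,
$$\gamma^{r+1}(1-P_0)\to c_0\int_0^\infty t^rF(t)\,dt.$$
Write this integral over $\mathbb C$ and translate by $z$. Since $\mathrm E|u-z|^{2r}=r!\sum_{i=0}^r\binom ri|u|^{2i}/i!$, we get
$$\int_0^\infty t^rF(t)\,dt=r!\sum_{i=0}^r\binom ri\int_0^\infty\frac{s^i}{i!}\,\mathrm P(Z^2>s)\,ds.$$
Substituting $\mathrm P(Z^2>s)=\sum_{j=1}^r(-1)^{j-1}\binom rje^{-js}$ gives $1-P_0\sim K\gamma^{-r-1}$.

*Errors between combs when $2k\le m$.* For supports in different combs, the $2k$ columns are independent. There are finitely many such pairs, so $\operatorname{dist}^2(y-v,V_T)\ge c\gamma g_1$. Hence
$$\Delta\le C\,\mathrm Ee^{-c\gamma g_1}=O(\gamma^{-N}).$$
Since $N>r+1$ when $k\ge2$, (5) proves the first two cases for every allowed $\tau$.

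*Errors between combs when $2k>m$.* For supports $T,T'$ in different combs, $V_T+V_{T'}=\mathbb C^m$. The squared distance to $V_T$ is therefore a Hermitian form of rank $r$ on $V_{T'}$. The density (2) is bounded by the standard Gaussian density, so $\Delta=O(\gamma^{-r})$. By (5), $1-P_{\rm cs}=O(\gamma^{-r})$.

For the converse, fix such $T,T'$ and put $V=V_T\cap V_{T'}$, which has dimension $2k-m$. Any $2k-1$ of the $2k$ columns span $\mathbb C^m$. Thus no coefficient, in either representation, vanishes identically on $V$. Choose a closed ball $B\subset V$ on which all $2k$ coefficients are nonzero, and consider the set
$$\{\sqrt\gamma\,u+e:\ u\in B,\ e\perp V,\ \|e\|\le1\}.$$
Its volume is $c\gamma^{2k-m}$. At each of its points, both joint densities $p(y,\Omega=T)$ and $p(y,\Omega=T')$ are at least $c\gamma^{-k}$ for large $\gamma$. This follows by integrating the noise density against (2) over the coefficient vectors within $\gamma^{-1/2}$ of those of $u$. Therefore
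$$1-P_{\rm opt}\ge\int\min\{p(y,\Omega=T),\,p(y,\Omega=T')\}\,dy\ge c\gamma^{-r}.\qquad∎$$
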